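# Adaptive Weights Can Undo Multi-task Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many relevant variables adaptive multi-task sparse learning can select from $n$ samples when tasks are plentiful. We study a shared, standardized Gaussian design with $p$ variables, of which $s\gg n$ have independent Gaussian coefficients. The ordinary $l_1/l_2$ multi-task lasso selects exactly the relevant variables up to the sharp threshold $s=n^2/(4\log p)$. Adaptive reweighting destroys this ability. When $p=O(s)$ and the signal strengths are spread over an interval, the adaptive multi-task lasso keeps a vanishing fraction of the relevant variables as soon as $s/n\to\infty$. This holds for all values of its two regularization parameters, even when its first stage makes no error. An arbitrarily small quadratic penalty reverses the conclusion: the adaptive multi-task elastic-net is selection consistent for all $s=o(n^2)$, and no method is consistent when $s/n^2\to\infty$.

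## 1 Introduction

In multi-task regression, several response vectors are explained by a common set of variables. The usual way to find this set is to penalize the sum of the $l_2$-norms of the rows of the coefficient matrix [2, 13, 14]. Following the adaptive lasso [20] and the adaptive elastic-net [21], Chen, He, Lawrence and Carbonell [4] fit this model twice, using the first fit to lower the penalty on variables that look strong. They compare four procedures: the multi-task lasso, the multi-task elastic-net, and the adaptive version of each.

Their theory keeps the number of tasks $K$ fixed, requires $p\ll n$, and treats the two adaptive procedures alike. Other analyses of adaptive group penalties also find that reweighting improves selection [3, 19]. Two features of [4] suggest looking beyond this regime. First, its fMRI study has 60 samples and 218 variables, but 500 or 4500 tasks. Second, in all four of its simulations with $p>n$, the adaptive multi-task lasso has the lowest recall of the four procedures. We therefore ask: *when tasks are plentiful, how large a set of variables can each procedure select, and is the quadratic penalty needed for adaptation to work?*

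Existing thresholds for the multi-task lasso, such as [14], concern fewer relevant variables than samples. Larger supports are known to be recoverable by other methods. These include covariance matching and sparse Bayesian learning [15, 9, 6], message passing [12], and correlation screening with a fresh design for each task [16]. The closest work is that of Fengler et al. [6], who reach $s$ of order $n^2/\log^2(ep/s)$ by fitting the sample covariance of the responses. In that literature, mixed-norm methods are usually regarded as confined to $s=O(n)$. Haghighatshoar and Caire [8] showed that the multi-task lasso also fits a covariance implicitly, but we know of no resulting selection threshold for $s\gg n$, with or without reweighting.

We show that the four procedures separate into three classes. The non-adaptive procedures have the sharp threshold $n^2/(4\log p)$. The adaptive multi-task lasso already fails when $s/n\to\infty$. The adaptive multi-task elastic-net reaches the largest possible order, $n^2$.

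Section 2 gives the model and Section 3 the procedures. Section 4 rewrites the first stage as a problem in the row norms. Section 5 states the results, and Section 6 lists what remains open. The proofs of the results in Section 5 are in the Appendix.

## 2 Background

As in the fMRI study of [4], all tasks share one design:

$$Y=XB^*+\sigma E,\qquad Y\in\mathbb R^{n\times K},\quad X\in\mathbb R^{n\times p}. \tag{2.1}$$

The columns $x_1,\dots,x_p$ of $X$ are independent and uniform on the unit sphere. This is the law of a Gaussian design with $n+1$ samples after its columns are centered and scaled as in [4] and the intercept direction is removed. The entries of $E$ are independent standard normals, and $\sigma\ge0$ is fixed.

The rows of $B^*$ are independent vectors $\beta_j^*\sim N(0,\theta_jI_K)$, and $X,B^*,E$ are independent. The relevant set $\mathcal A$ has size $s$. The strengths $\theta_j$ are deterministic, with $\theta_j\in[a,1]$ on $\mathcal A$ and $\theta_j=0$ elsewhere, for a fixed $a\in(0,1)$.

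All four procedures minimize objectives of the form

$$\|Y-XB\|_F^2+\lambda_1\sum_j w_j\|\beta_j\|_2+\lambda_2\|B\|_F^2, \tag{2.2}$$

with $\lambda_1>0$ and $\lambda_2\ge 0$. An infinite weight forces $\beta_j=0$. All minimizers have the same residual $R=Y-XB$, and they are characterized by

$$\begin{aligned}R^Tx_j&=\lambda_2\beta_j+\frac{\lambda_1w_j}{2}\frac{\beta_j}{\|\beta_j\|_2}&&\text{if }\beta_j\ne0,\\ \|R^Tx_j\|_2&\le\frac{\lambda_1w_j}{2}&&\text{if }\beta_j=0.\end{aligned} \tag{2.3}$$

We write $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the trace inner product.

## 3 Adaptive Multi-task Sparse Learning

Algorithm 1 is the procedure of [4]. We omit its rescaling by $1+\lambda_2$, which changes no support and can be absorbed into $\lambda_1^*$.

> **Algorithm 1** Adaptive multi-task elastic-net [4]
>
> **Input:** $X$, $Y$, parameters $\lambda_1,\lambda_1^*,\gamma>0$ and $\lambda_2\ge0$.
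>
> 1. Let $\widehat B$ minimize (2.2) with all $w_j=1$.
> 2. Set $\widehat w_j=\|\widehat\beta_j\|_2^{-\gamma}$.
> 3. Let $\widehat B^*$ minimize (2.2) with weights $\widehat w_j$, with $\lambda_1^*$ in place of $\lambda_1$, and with the same $\lambda_2$.
>
> **Output:** $\widehat{\mathcal A}^*=\{j:\widehat\beta_j^*\ne0\}$.

Step 1 alone is the multi-task elastic-net, and we denote its support by $\widehat{\mathcal A}$. Setting $\lambda_2=0$ gives the multi-task lasso and the adaptive multi-task lasso.

Condition (2.3) indicates why $\lambda_2$ might matter in Step 3. If $\lambda_2=0$, every selected variable must satisfy $x_j^TRR^Tx_j=(\lambda_1^*\widehat w_j/2)^2$. One positive semidefinite form on $\mathbb R^n$ must then be large on the weak variables and small on the strong ones. We will show that no such form exists when both groups have many more than $n$ members. If $\lambda_2>0$, the term $\lambda_2\beta_j$ can absorb the differences between the weights.

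## 4 Computation

Our analysis of Step 1 uses a standard variational form of the mixed norm [2, 8], extended to include $\lambda_2$. Put

$$\tau=\sigma^2+\frac1n\sum_j\theta_j,\qquad S=\frac{YY^T}{K\tau},\qquad \lambda=\frac{\lambda_1}{2\sqrt{K\tau}},\qquad \mu=\frac{\lambda_2}{\lambda}.$$

For a set $J$ of variables and $d\in[0,1/\mu)^J$, define

$$M(d)=\lambda I+\sum_{j\in J}d_jx_jx_j^T,\qquad Q(d)=M(d)^{-1}SM(d)^{-1},\qquad g_j(d)=x_j^TQ(d)x_j. \tag{4.4}$$

With $\psi(v)=v/(1-\mu v)$, the function

$$F(d)=\operatorname{tr}\big(M(d)^{-1}S\big)+\sum_{j\in J}\psi(d_j)$$

is convex, and $\partial_jF=\psi'(d_j)-g_j(d)$. Its optimality conditions are

$$g_j(d)\le\psi'(d_j)=(1-\mu d_j)^{-2},\quad\text{with equality if }d_j>0. \tag{4.5}$$

LEMMA 4.1. *Suppose that $S$ is invertible, the matrices $x_jx_j^T$, $j\in J$, are linearly independent, and $d$ satisfies (4.5). Then Step 1 restricted to $J$ has a unique solution. Its residual is $R=\lambda M(d)^{-1}Y$, and $\|\widehat\beta_j\|_2=\sqrt{K\tau}\,\psi(d_j)$.*

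*Proof.* Set $\beta_j=d_jY^TM(d)^{-1}x_j$. The residual is as stated, and $R^Tx_j-\lambda_2\beta_j=(1-\mu d_j)R^Tx_j$ has norm $(\lambda_1/2)(1-\mu d_j)\sqrt{g_j(d)}$. Thus (4.5) gives (2.3) and the formula for the row norms.

Uniqueness is clear if $\lambda_2>0$. If $\lambda_2=0$, then by (2.3) any solution has rows $d_j'R^Tx_j/\lambda$. Equality of residuals gives $\sum_j(d_j'-d_j)x_jx_j^TR=0$. Since $R$ has rank $n$, we get $d'=d$. ∎

## 5 Statistical Property

Limits are taken as $n\to\infty$. The three theorems below assume:

(A1) $s/n\to\infty$, $s/n^2\to0$ and $p\ge2s$.

(A2) $K/n\to\infty$ and $K/\big((s/n)^2\log p\big)\to\infty$.

Our first theorem says that the adaptive multi-task lasso discards almost every variable that is not among the strongest.

THEOREM 5.1. *Let $\lambda_2=0$ and $p=O(s)$. Fix $\gamma_0>0$ and levels $a\le\theta_-<\theta_+$. Put*

$$\mathcal A_-=\{j\in\mathcal A:\theta_j\le\theta_-\},\qquad \mathcal A_+=\{j\in\mathcal A:\theta_j\ge\theta_+\},$$

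*and suppose that $\liminf|\mathcal A_+|/s>0$. Then*

$$\sup_{\lambda_1,\lambda_1^*>0,\ \gamma\ge\gamma_0}\frac{|\widehat{\mathcal A}^*\cap\mathcal A_-|}{s}\to0\quad\text{in probability},$$

*where the supremum also runs over all minimizers. In particular, if the empirical distribution of $(\theta_j)_{j\in\mathcal A}$ converges to a law with no atom at the top of its support, then the recall $|\widehat{\mathcal A}^*\cap\mathcal A|/s$ tends to zero with the same uniformity.*

*For arbitrary $p$, the same conclusions hold with the supremum restricted to runs in which $\widehat{\mathcal A}\subseteq\mathcal A$.*

The supremum covers every data-dependent tuning rule, including cross-validation. Further rounds of reweighting cannot help, since a discarded variable receives infinite weight.

The next theorem shows that, over a wide range, this failure is caused entirely by the reweighting.

THEOREM 5.2. *Fix $\varepsilon\in(0,1)$.*

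1. *If $4s\log p\le(1-\varepsilon)n^2$ and $\lambda_2\to0$ (in particular, if $\lambda_2=0$), there is a deterministic $\lambda_1$ for which, with probability tending to one, Step 1 has a unique solution and $\widehat{\mathcal A}=\mathcal A$.*
2. *If $4s\log p\ge(1+\varepsilon)n^2$, then for all deterministic sequences $\lambda_1>0$ and $\lambda_2\ge0$, the probability that some solution of Step 1 has support $\mathcal A$ tends to zero.*

This is the single-task threshold $n=2s\log(p-s)$ of Wainwright [18], with $n$ replaced by $n^2/2$, the asymptotic dimension of the symmetric matrices.

With a positive quadratic penalty, adaptation passes this threshold.

THEOREM 5.3. *Fix $\gamma>0$, and let $\lambda_2>0$ be a bounded sequence. Suppose that one of the following holds:*

(B1) *$p=O(s)$, $K/\big((s/n)^2\log^2p\big)\to\infty$ and $\lambda_2\sqrt s\,(\log p)/n\to0$;*

(B2) *$4s\log p\le(1-\varepsilon)n^2$ for a fixed $\varepsilon>0$, and $\lambda_2\to0$.*

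*Then there are deterministic $\lambda_1,\lambda_1^*$ such that $\Pr(\widehat{\mathcal A}^*=\mathcal A)\to1$.*

There is no lower bound on $\lambda_2$ other than positivity. The value $\lambda_2=1$ used in [4] is allowed in (B1) whenever $s\log^2p=o(n^2)$. The order $n^2$ cannot be improved.

PROPOSITION 5.1. *If $s/n^2\to\infty$ and $p>s$, then for any $K$, every estimator of $\mathcal A$ has error probability at least $1/2-o(1)$ for some admissible $(\mathcal A,\theta)$.*

Table 1 summarizes the results.

**Table 1:** Selection with many tasks, $p\asymp s$, and strengths spread over an interval.

| Method | Behavior |
|---|---|
| adaptive lasso | recall tends to zero for $n\ll s\ll n^2$ |
| lasso, elastic-net | sharp threshold at $s=n^2/(4\log p)$ |
| adaptive elastic-net | exact selection for $n\ll s\ll n^2$ |
| any method | fails in the worst case for $s\gg n^2$ |

REMARK 1. The parameters in Theorems 5.2(1) and 5.3 are given in the proofs. They depend on the unknown model only through $s$, $\sum_j\theta_j$, $\sigma$ and $a$.

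REMARK 2. The order $(s/n)^2\log p$ in (A2) is necessary, by the argument that Ramesh et al. [16] use for independent designs. Fix $s-1$ relevant variables and vary the last one. The normalized covariances of the responses are close to $I$ and differ by $O(n/s)$ in Frobenius norm. The Kullback–Leibler divergences are therefore $O(Kn^2/s^2)$, and Fano's inequality applies.

## 6 Conclusion

With many tasks, the multi-task lasso can select far more variables than there are samples. Adaptive weights remove this ability unless they are accompanied by a quadratic penalty, in which case they extend it. The quadratic penalty is thus essential to the algorithm of [4] in this regime, even though the predictors are independent.

Our results are asymptotic, and they use a standardized isotropic design and independent Gaussian coefficients. They do not cover the simulations of [4], where $s<n$ and $K$ is small. It remains open to locate the breakdown of the adaptive multi-task lasso when $s/n$ is constant, and to treat first stages with false positives when $p/s\to\infty$.

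## 7 Appendix

We first show that Step 1 approximately soft-thresholds the strengths $\theta_j$. We then prove the results of Section 5 in order.

Throughout, $J\supseteq\mathcal A$ is a deterministic set of size $m=O(s)$. It will be either $\mathcal A$ or $\{1,\dots,p\}$. We take $\mu\in[0,\mu_0]$ for a constant $\mu_0$, and put $t_0=4(1+\mu_0)$. The symbols $C$, $O(\cdot)$ and $o(\cdot)$ denote deterministic bounds that hold on an event of probability tending to one, uniformly in the parameters under discussion.

Note that $\tau\asymp s/n\to\infty$. Put $\rho=\sqrt s/\tau\asymp\sqrt{n/\tau}$ and

$$\phi_j=x_jx_j^T-\frac In,\qquad \Phi(v)=\sum_{j\in J}v_j\phi_j,\qquad G=(\langle\phi_j,\phi_k\rangle)_{j,k\in J}.$$

Then $\Sigma:=\mathbb E(S\mid X)=I+\Phi(\theta)/\tau$. Write $N=S-\Sigma$, and write $Z^\circ=Z-(\operatorname{tr}Z/n)I$ for the traceless part of a matrix $Z$.

### 7.1 Preliminary Bounds

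For deterministic $v$ with $\|v\|_\infty\le1$, Bernstein's inequality and a $1/4$-net of the sphere [17] give

$$\Pr\Big(\|\Phi(v)\|>\frac Cn\big(\sqrt{m(n+u)}+n+u\big)\Big)\le2e^{-u}. \tag{7.6}$$

For symmetric $Z\neq0$ and $\xi\sim N(0,I)$, we have

$$\Pr\big(\xi^TZ\xi-\operatorname{tr}Z\ge2\|Z\|_F\sqrt u+2\|Z\|u\big)\le e^{-u}. \tag{7.7}$$

As in [10], this follows from $\log\mathbb Ee^{v(\xi_1^2-1)}\le v^2/(1-2|v|)$ for $|v|<1/2$.

LEMMA 7.1. *With probability tending to one:*

(i) *$\|G-I\|=o(1)$.*

(ii) *$\|\sum_{j\in J} v_jx_jx_j^T\|\le C\|v\|_\infty+C\sqrt s\,\|v\|_2/n$ for all $v$.*

(iii) *$\sum_{k\in J\setminus\{j\}}(x_j^Tx_k)^4\le Cs/n^2$ for all $j\in J$.*

(iv) *$\|\Phi((\theta-t)_+)\|\le C\sqrt\tau$ for all $t\in[-t_0,1]$.*

(v) *$\|N\|\le C\sqrt{n/K}$, $\|N\|_F\le Cn/\sqrt K$, and $\max_{j\in J}|x_j^TNx_j|+|\operatorname{tr}N|/n=o(1/\tau)$.*

*In particular, $\|S-I\|\le C(\tau^{-1/2}+\sqrt{n/K})=o(1)$, and the nondegeneracy assumptions of Lemma 4.1 hold.*

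*Proof.* (i) We use [1, Theorem 3.3], as applied to spherical columns in [7, Section II-C]. For $m\le n^2$, it states that the Gram matrix of the normalized $\phi_j$ is within $C(\sqrt m/n)\log(en/\sqrt m)$ of $I$ in operator norm, with probability at least $1-Ce^{-c\sqrt m}$. Here $\|\phi_j\|_F^2=1-1/n$ and $m=o(n^2)$.

(ii) The singular value bound for subgaussian matrices [17, Theorem 4.6.1] and a union bound give

$$\Big\|\sum_{j\in T}x_jx_j^T\Big\|\le C\Big(1+\frac kn\log\frac{em}k\Big)$$

for all $T\subseteq J$ of size $k$ and all $k$. Arrange the $|v_j|$ in decreasing order and sum by parts. The norm in (ii) is then at most $C\|v\|_\infty+(C/n)\sum_k|v|_{(k)}\log(em/k)$. Now use Cauchy–Schwarz and $\sum_k\log^2(em/k)\le5m$.

(iii) Given $x_j$, the variables $n^2(x_j^Tx_k)^4$ are independent with bounded fourth moments. Their sum exceeds $Cs$ with probability $O(s^{-2})$. Take a union bound over $j$.

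(iv) Apply (7.6) with $u=n$ on a grid of mesh $1/n$. To interpolate, use $\|\Phi(v)\|\le C\tau\|v\|_\infty$, which follows from (ii).

(v) Given $X$, the matrix $S$ is a Gaussian sample covariance, and $\|\Sigma\|\le2$ by (iv). This gives the first two bounds [17, Section 4.7]. Each $x_j^TSx_j$ has the law of $x_j^T\Sigma x_j\cdot\chi_K^2/K$, so $\max_j|x_j^TNx_j|\le C\sqrt{\log s/K}$. Finally, $\operatorname{tr}N/n$ has conditional variance $O(1/(nK))$. Apply (A2). ∎

LEMMA 7.2. *Let $M,M',S$ be symmetric and within $1/10$ of $I$ in operator norm. Put $Q=M^{-1}SM^{-1}$, define $Q'$ likewise, and let $D=M-M'$ and $H=M-I$. Then*

$$\langle Q'-Q,D\rangle\ge\|D\|_F^2,\qquad \|Q-Q'\|_F\le C\|D\|_F, \tag{7.8}$$

$$Q=S-2H+\Delta,\qquad \|\Delta\|_F\le C(\|H\|+\|S-I\|)\|H\|_F. \tag{7.9}$$

*The last bound also holds with operator norms throughout.*

*Proof.* Let $P=M^{-1}$ and $P'=M'^{-1}$. Then $P'-P=PDP'=P'DP$. This gives the second bound in (7.8), and also

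$$\langle Q'-Q,D\rangle=\operatorname{tr}\big(S(P'DPDP'+PDP'DP)\big)\ge2(0.9)(1.1)^{-3}\|D\|_F^2.$$

For (7.9), write $Q=P^2+P(S-I)P$ and use $P=I-HP$ and $P^2=I-2H+H^2(3I+2H)P^2$. ∎

We will use two consequences. First, suppose that $d$ minimizes $F$ over a convex set containing $d'$, and that both $M(d)$ and $M(d')$ are within $1/10$ of $I$. Put $\delta=d-d'$ and $D=M(d)-M(d')$. First-order optimality, (7.8) and the convexity of $\psi$ give

$$\|D\|_F^2\le\sum_j\big(g_j(d')-\psi'(d_j')\big)\delta_j. \tag{7.10}$$

Since $D^\circ=\Phi(\delta)$ and $\operatorname{tr}D=\sum_j\delta_j$, we also have

$$\|\delta\|_2\le2\|D\|_F,\qquad \Big|\sum_j\delta_j\Big|\le\sqrt n\,\|D\|_F. \tag{7.11}$$

Second, call $d$ *regular* if $\|d\|_\infty=o(1)$ and $H=M(d)-I$ satisfies $\|H\|=o(1)$ and $\|H\|_F=O(\rho)$. In that case $\|d\|_2=O(\rho)$, and (7.9) gives

$$Q(d)^\circ=N^\circ+\tau^{-1}\Phi(\theta-2\tau d)+\Delta^\circ,\qquad\|\Delta\|_F=o(\rho). \tag{7.12}$$

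Put $z=2\tau(1+\mu)d$ and $\bar t(d)=\tau(1-\operatorname{tr}Q(d)/n)$. Since $g_j=\operatorname{tr}Q/n+\langle\phi_j,Q\rangle$ and $\psi'(d_j)=1+2\mu d_j+O(d_j^2)$, we obtain

$$\tau\big(g_j(d)-\psi'(d_j)\big)=\theta_j-\bar t(d)-z_j+e_j,\qquad\|e\|_2=o(\sqrt s). \tag{7.13}$$

Indeed,

$$e_j=\big((G-I)(\theta-2\tau d)\big)_j+\tau\langle\phi_j,N+\Delta\rangle+O(\tau d_j^2),$$

and each term has $l_2$-norm $o(\sqrt s)$ by Lemma 7.1(i), (v) and regularity.

### 7.2 The First Stage

Let $\lambda_{\max}^2=\max(1,\max_{j\in J}x_j^TSx_j)$. By Lemma 7.1(iv) and (v), $\lambda_{\max}=1+O(\tau^{-1/2})$. If $\lambda>\lambda_{\max}$, then $d=0$ satisfies (4.5), and nothing is selected.

For $\lambda<1$, define $t\in[-t_0,1]$ by

$$\lambda=1-\frac{\sum_{j\in J}(\theta_j-t)_+}{2n\tau(1+\mu)}. \tag{7.14}$$

A solution exists because $n\tau\le2s$ for large $n$. For $1\le\lambda\le\lambda_{\max}$, put $t=1$.

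LEMMA 7.3. *Uniformly in $\lambda\in(0,\lambda_{\max}]$ and $\mu\in[0,\mu_0]$, there is a regular $\widehat d$ satisfying (4.5). With $\widehat z=2\tau(1+\mu)\widehat d$ and $\widehat t=\bar t(\widehat d)$,*

$$\|\widehat z-(\theta-t)_+\|_2=o(\sqrt s),\qquad \widehat z_j=(\theta_j-\widehat t+e_j)_+,\qquad\|e\|_2=o(\sqrt s). \tag{7.15}$$

*Proof.* Let $d^0=(\theta-t)_+/(2\tau(1+\mu))$. Then $H^0:=M(d^0)-I=\Phi(d^0)+(\lambda-1)_+I$, so $d^0$ is regular by Lemma 7.1(i) and (iv). For a small constant $\eta>0$, let $\widehat d$ minimize $F$ over

$$\{d\in[0,\eta]^J:\ \|d-d^0\|_2\le\eta\rho\}.$$

By Lemma 7.1(ii), $\|M(d)-I\|\le C\eta+o(1)\le1/10$ on this set. We show that neither the ball constraint nor the upper bounds are active. Put $\delta=\widehat d-d^0$ and $D=M(\widehat d)-M(d^0)$.

By (7.10) and (7.13) at $d^0$,

$$\tau\|D\|_F^2\le-\sum_j(t-\theta_j)_+\delta_j+\big(t-\bar t(d^0)\big)\sum_j\delta_j+o(\sqrt s)\|\delta\|_2.$$

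The first term is nonpositive, since $d_j^0=0$ whenever $t>\theta_j$. For the second term, consider two cases.

- If $\lambda<1$, then $\operatorname{tr}H^0=0$. By (7.9), $|\bar t(d^0)|\le\tau(|\operatorname{tr}N|+\sqrt n\|\Delta\|_F)/n=o(\sqrt{s/n})$. Also $|t|\le t_0=o(\sqrt{s/n})$.
- If $\lambda\ge1$, then $\delta\ge0$ and $\bar t(d^0)\ge\tau(1-\operatorname{tr}S/n)=-o(1)$. Hence $t-\bar t(d^0)\le1+o(1)$.

In both cases, (7.11) bounds the second term above by $o(\sqrt s)\|D\|_F$. It follows that $\|\delta\|_2\le2\|D\|_F=o(\rho)$. Thus the ball constraint is inactive, and the first claim of (7.15) holds.

Now let $y=\|\widehat d\|_\infty=\widehat d_j$, and suppose $y>0$. Decreasing $\widehat d_j$ is feasible, so $g_j(\widehat d)\ge\psi'(y)\ge1$. For $H=H^0+D$, Lemma 7.1(ii) gives $\|H\|\le Cy+o(1)$. Lemma 7.1(iii) gives

$$x_j^THx_j\ge\delta_j-\|H^0\|-C\sqrt s\,\|\delta\|_2/n=y-o(1).$$

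The operator norm form of (7.9) now yields $1\le g_j(\widehat d)\le1-2y+Cy^2+o(1)$, where $C$ does not depend on $\eta$. Choosing $\eta\le1/C$ forces $y=o(1)$.

The upper bounds are therefore inactive, so $\widehat d$ satisfies (4.5), and it is regular. Substituting (7.13) into (4.5) gives the rest of (7.15). ∎

Exact selection needs a bound on every coordinate. We obtain one by leaving out a predictor, in the spirit of [5].

LEMMA 7.4. *Let $t\in[0,a/2]$ and $\mu\in[0,\mu_0]$ be deterministic, and define $\lambda\in[1/2,1)$ by (7.14). Put $Z=Q(\widehat d)-I$ and $L=\log s$. Then $\widehat t=t+o(1)$ and*

$$\|\widehat z-(\theta-t)_+\|_\infty\le\frac{C\tau}{n}\big(\|Z\|_F\sqrt L+\|Z\|L\big)+o(1),$$

*with $C$ independent of $t$.*

*Proof.* By (7.15), some $j\in\mathcal A$ has both $\widehat z_j=\theta_j-t+o(1)>0$ and $e_j=o(1)$. This gives $\widehat t=t+o(1)$.

The matrix $\Xi=\Sigma^{-1/2}S\Sigma^{-1/2}$ is a normalized Wishart matrix independent of $X$. Fix $j\in J$, write $x=x_j$, and put

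$$\Sigma_j=\Sigma-\frac{\theta_j}{\tau}xx^T,\qquad S_j=\Sigma_j^{1/2}\,\Xi\,\Sigma_j^{1/2}.$$

Let $\omega_n\to0$ be a deterministic bound on $\|M(\widehat d)-I\|+\|\widehat d\|_\infty$. Let $d^{(j)}$ minimize $F$, with $S_j$ in place of $S$, over the convex set

$$\{d\in[0,\omega_n]^J:\ d_j=0,\ \|M(d)-I\|\le\omega_n\}.$$

Put $P_j=M(d^{(j)})^{-1}$ and $Q_j=P_jS_jP_j$, with $Q_j=I$ if the set is empty. Then $Q_j$ is independent of $x$. On the event of Lemma 7.1, the set contains the vector obtained from $\widehat d$ by setting coordinate $j$ to zero.

Let $d'$ be $d^{(j)}$ with coordinate $j$ reset to $\alpha=d_j^0$. Write $o_F$ for any matrix of Frobenius norm $o(1/\tau)$. The matrices $\Sigma,\Sigma_j,\Xi,P_j$ are all within $o(1)$ of $I$ in operator norm.

The difference $U=\Sigma^{1/2}-\Sigma_j^{1/2}$ solves $\Sigma^{1/2}U+U\Sigma_j^{1/2}=\theta_jxx^T/\tau$, so $U=\theta_jxx^T/(2\tau)+o_F$. Hence

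$$S-S_j=U\Xi\Sigma^{1/2}+\Sigma_j^{1/2}\Xi U=\theta_jxx^T/\tau+o_F.$$

The resolvent identity gives $M(d')^{-1}=P_j-\alpha xx^T+o_F$. Therefore

$$Q(d')=Q_j+(\theta_j/\tau-2\alpha)xx^T+o_F. \tag{7.16}$$

Apply (7.10) with $\delta=\widehat d-d'$ and $D=M(\widehat d)-M(d')$. Put $\zeta=x^TQ_jx-1+t/\tau$. By (7.16),

$$\begin{aligned}\|D\|_F^2\le{}&\sum_{k\ne j}\big(x_k^TQ_jx_k-\psi'(d_k^{(j)})\big)\delta_k+\Big(\frac{\theta_j}\tau-2\alpha\Big)\sum_{k\ne j}(x^Tx_k)^2\delta_k\\&+\Big(\zeta-\frac{(t-\theta_j)_+}{\tau}+O(\tau^{-2})\Big)\delta_j+o(1/\tau)\|D\|_F.\end{aligned}$$

The first sum is nonpositive by the optimality of $d^{(j)}$. The second term is $o(1/\tau)\|D\|_F$ by Lemma 7.1(iii). Also $(t-\theta_j)_+\delta_j\ge0$. Using (7.11), we get

$$\|D\|_F\le2|\zeta|+o(1/\tau). \tag{7.17}$$

To bound $\zeta$, represent $x$ as $\xi/\|\xi\|_2$ and apply (7.7) to $\pm Q_j^\circ$ with $u=2L$. With probability tending to one, simultaneously for all $j\in J$,

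$$|x^TQ_j^\circ x|\le\frac Cn\big(\|Q_j-I\|_F\sqrt L+\|Q_j-I\|L\big).$$

By (7.16) and (7.8), $\|Q_j-Q(\widehat d)\|_F\le C(\|D\|_F+1/\tau)$. Since

$$\zeta=x^TQ_j^\circ x+\frac{\operatorname{tr}(Q_j-Q(\widehat d))}{n}+\frac{t-\widehat t}{\tau}$$

and $L/n\to0$, it follows that

$$|\zeta|\le\frac Cn\big(\|Z\|_F\sqrt L+\|Z\|L\big)+o(1)\big(\|D\|_F+1/\tau\big).$$

Insert this into (7.17), absorb the term $o(1)\|D\|_F$, and use $|\widehat d_j-d_j^0|=|\delta_j|\le2\|D\|_F$. ∎

In the setting of Lemma 7.4, $\lambda\in[1/2,1)$ is continuous in $\mu$. Any prescribed $\lambda_2$ therefore equals $\mu\lambda$ for some $\mu\in[\lambda_2,2\lambda_2]$. We call the resulting $\lambda_1=2\lambda\sqrt{K\tau}$ the *tuning at level $t$*.

### 7.3 Proof of Theorem 5.1

The next lemma makes precise the obstruction described in Section 3.

LEMMA 7.5. *Fix $\eta>0$. With probability tending to one, the following holds uniformly over all $Q\succeq0$. If $x_j^TQx_j\le1$ for all but $o(s)$ indices in $\mathcal A_+$, then $x_j^TQx_j\ge1+\eta$ for only $o(s)$ indices in $\mathcal A_-$.*

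*Proof.* By (7.6), $\sum_{j\in\mathcal A_+}x_jx_j^T\succeq(|\mathcal A_+|/n-C\sqrt\tau)I$. By Lemma 7.1(ii), removing any $o(s)$ terms changes this matrix by $o(s/n)$ in norm. The remaining sum is at least $|\mathcal A_+|I/(2n)$, so the hypothesis implies $\operatorname{tr}Q\le2n$.

Let $f(v)=\min(1,(v-1)_+/\eta)$ and $\pi(Q)=\mathbb Ef(x^TQx)$, where $x$ is uniform on the sphere. For $T=\mathcal A_\pm$ and independent random signs $\epsilon_j$, symmetrization and the contraction principle [11, Theorem 4.12] give

$$\mathbb E\sup_{Q\succeq0,\ \operatorname{tr}Q\le2n}\Big|\sum_{j\in T}\big(f(x_j^TQx_j)-\pi(Q)\big)\Big|\le\frac{8n}\eta\,\mathbb E\Big\|\sum_{j\in T}\epsilon_jx_jx_j^T\Big\|\le\frac{C\sqrt{ns}}{\eta}.$$

The last step uses (7.6), conditionally on the signs, and $\mathbb E|\sum_{j\in T}\epsilon_j|\le\sqrt s$. Since $\sqrt{ns}=o(s)$, both suprema are $o(s)$ with probability tending to one.

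The hypothesis and the bound for $\mathcal A_+$ give $\pi(Q)=o(1)$. The bound for $\mathcal A_-$ then gives $\sum_{j\in\mathcal A_-}f(x_j^TQx_j)=o(s)$, which proves the claim. ∎

To prove the theorem, take $J=\{1,\dots,p\}$ if $p=O(s)$. For the last assertion of the theorem, take $J=\mathcal A$. In either case $\widehat B$ solves Step 1 restricted to $J$. We may assume $\lambda\le\lambda_{\max}$. By Lemmas 4.1 and 7.3 with $\mu=0$, the norms $\|\widehat\beta_j\|_2$ are proportional to

$$\widehat z_j=(\theta_j-\widehat t+e_j)_+.$$

Put $b=(\theta_+-\theta_-)/4$, and call $j$ *typical* if $|e_j|\le b$. All but $o(s)$ indices are typical, uniformly in $\lambda_1$. Define

$$z_-=\theta_-+b-\widehat t,\qquad z_+=\theta_+-b-\widehat t=z_-+2b.$$

If $z_-\le0$, Step 1 discards every typical member of $\mathcal A_-$, and so does Step 3.

Suppose that $z_->0$. Typical members of $\mathcal A_-$ have $\widehat z_j\le z_-$, and typical members of $\mathcal A_+$ have $\widehat z_j\ge z_+$. Since $\|\widehat z\|_2=O(\sqrt s)$ and $|\mathcal A_+|\asymp s$, we have $z_+\le C$. Hence there is a constant $\eta>0$ such that $(z_+/z_-)^{2\gamma}\ge1+\eta$ for all $\gamma\ge\gamma_0$.

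Let $w_+$ be the weight that Step 2 would assign to the value $\widehat z_j=z_+$. Let $R$ be the residual of Step 3, and put $Q=4RR^T/(\lambda_1^*w_+)^2$. By (2.3) with $\lambda_2=0$,

$$x_j^TQx_j\le(\widehat w_j/w_+)^2,\quad\text{with equality for }j\in\widehat{\mathcal A}^*.$$

Thus $x_j^TQx_j\le1$ for typical $j\in\mathcal A_+$, and $x_j^TQx_j\ge1+\eta$ for typical $j\in\mathcal A_-\cap\widehat{\mathcal A}^*$. Lemma 7.5 gives $|\mathcal A_-\cap\widehat{\mathcal A}^*|=o(s)$. None of the events used depends on the tuning parameters, so the bound is uniform.

For the statement about recall, let $\nu$ be the limiting law and fix $\varepsilon>0$. Choose $\theta_-<\theta_+$ below the top of its support with $\nu([\theta_-,1])<\varepsilon$. Then $\liminf|\mathcal A_+|/s>0$ and $\limsup|\mathcal A\setminus\mathcal A_-|/s<\varepsilon$. The recall is therefore at most $\varepsilon+o(1)$. ∎

### 7.4 Proof of Theorem 5.2

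Both parts use the primal–dual witness method [18]: we solve the problem on $\mathcal A$ and test the remaining columns against its residual.

*Part 1.* Take $J=\mathcal A$ and the tuning at a small constant level $t>0$. Then $\mu\to0$. By (7.15), $\|\theta-2\tau\widehat d\|_2=(t+o(1))\sqrt s$. For $Z=Q(\widehat d)-I$, regularity, (7.12) and Lemma 7.4 give

$$\operatorname{tr}Z=-(t+o(1))\frac n\tau,\qquad\|Z\|=o(1),\qquad\|Z\|_F\le(t+o(1))\frac{\sqrt s}\tau+\frac{Cn}{\sqrt K}. \tag{7.18}$$

Here the trace part contributes only $O(\sqrt n/\tau)=o(\rho)$ to $\|Z\|_F$.

Since $s\log p\le n^2/4$, Lemma 7.4 and (A2) yield $\|\widehat z-(\theta-t)\|_\infty\le Ct+o(1)$. Fix $t$ with $(C+1)t\le a/2$. Then $\widehat z_j>0$ for every $j\in\mathcal A$.

For $k\notin\mathcal A$, the inequality in (2.3) is strict exactly when $x_k^TZx_k<0$. The matrix $Z$ is independent of $x_k$. With $u=(1+\varepsilon)\log p$, (7.18) gives

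$$2\|Z\|_F\sqrt u+2\|Z\|u\le\big(t\sqrt{1-\varepsilon^2}+o(1)\big)\frac n\tau<-\operatorname{tr}Z.$$

By (7.7), the conditional probability that $x_k^TZx_k\ge0$ is at most $p^{-1-\varepsilon}$. A union bound shows that the restricted solution solves the full problem, with strict inequalities outside $\mathcal A$. Every solution is then supported in $\mathcal A$, and Lemma 4.1 gives uniqueness.

*Part 2.* Condition on $Y$ and $(x_j)_{j\in\mathcal A}$. Let $R$ be the residual of the problem restricted to $\mathcal A$, and put $Q=4RR^T/\lambda_1^2$. Exact selection requires a restricted solution with no zero row, so we assume there is one. Then $x_j^TQx_j\ge1$ on $\mathcal A$ by (2.3). Exact selection also requires $x_k^TQx_k\le1$ for all $k\notin\mathcal A$.

Almost surely, $Q\ne I$. If $\lambda_2>0$, this holds because the inequalities on $\mathcal A$ are strict. If $\lambda_2=0$, then (2.3) gives $Y=(I+\sum_{j\in\mathcal A}u_jx_jx_j^T)R$ with $u_j>0$. So $Q=I$ would place $(YY^T)^{1/2}$ in the span of $I$ and the $x_jx_j^T$, $j\in\mathcal A$. This span has dimension at most $s+1<n(n+1)/2$, whereas $(YY^T)^{1/2}$ has a density given $X$.

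We bound $\Pr(x_k^TQx_k>1)$ from below by a change of measure. Put

$$I+V=\frac ns\sum_{j\in\mathcal A}x_jx_j^T.$$

Then $\operatorname{tr}V=0$. By (7.6) and Lemma 7.1(i), $\|V\|=o(1)$ and $\|V\|_F^2=(1+o(1))n^2/s\to\infty$.

Under $\xi\sim N(0,I+V)$, the form $\xi^T(Q-I)\xi$ is nonconstant and has mean $(n/s)\sum_{j\in\mathcal A}(x_j^TQx_j-1)\ge0$. A centered Gaussian quadratic form $U$ satisfies $\mathbb EU^4\le15(\mathbb EU^2)^2$. If $U\not\equiv0$, Hölder's inequality therefore gives

$$\Pr(U>0)\ge\frac{(\mathbb EU^2)^2}{4\,\mathbb EU^4}\ge\frac1{60}.$$

So the cone $\mathcal C=\{\xi:\xi^T(Q-I)\xi>0\}$ has probability at least $1/60$ under $N(0,I+V)$.

Under the same law, the log-likelihood ratio against $N(0,I)$ has mean $-\frac12\log\det(I+V)=(\frac14+o(1))\|V\|_F^2$ and variance $\frac12\|V\|_F^2$. By Chebyshev's inequality, it is at most $(1+o(1))n^2/(4s)$ with probability $1-o(1)$. The standard Gaussian measure of $\mathcal C$ equals its spherical measure, so

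$$\Pr(x_k^TQx_k>1)\ge\frac1{120}\exp\Big(-(1+o(1))\frac{n^2}{4s}\Big)\ge\frac1{120}\,p^{-(1+o(1))/(1+\varepsilon)}.$$

There are at least $p/2$ independent irrelevant columns. The conditional probability that all of them avoid $\mathcal C$ is at most $\exp(-p^c)$ for some $c=c(\varepsilon)>0$. ∎

### 7.5 Proof of Theorem 5.3

We first show that Step 1 separates the relevant variables from the others:

$$\min_{j\in\mathcal A}\widehat z_j\ge a/2-o(1),\qquad\max_{j\notin\mathcal A}\widehat z_j=o(1). \tag{7.19}$$

Under (B2), this was proved in Section 7.4, with $\widehat z_j=0$ outside $\mathcal A$.

Under (B1), take $J=\{1,\dots,p\}$ and the tuning at level $t=0$. Then $H^0=\Phi(d^0)$ and $\theta-2\tau d^0=\mu\theta/(1+\mu)$. By (7.9) and Lemma 7.1,

$$\|Q(d^0)-I\|_F\le Cr,\qquad r:=\frac n{\sqrt K}+\Big(\mu+\tau^{-1/2}+\sqrt{n/K}\Big)\rho.$$

Since $\|(\psi'(d_j^0)-1)_j\|_2\le C\mu\rho$, inequalities (7.10) and (7.11) give $\|M(\widehat d)-M(d^0)\|_F\le Cr$. By (7.8), $\|Z\|\le\|Z\|_F\le Cr$. Lemma 7.4 and (B1) now give

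$$\|\widehat z-\theta\|_\infty\le C\Big(\frac\tau{\sqrt K}+\frac{\mu\sqrt s}n+\frac1{\sqrt n}\Big)\log s+o(1)=o(1),$$

which proves (7.19).

By Lemma 4.1, $\|\widehat\beta_j\|_2=(1+o(1))c_n\widehat z_j$, where $c_n=\sqrt{K/\tau}/(2(1+\mu))$. Set

$$\kappa=\frac{\lambda_2}{\lambda_2+s/n},\qquad\lambda_1^*=\frac\kappa2\sqrt{K\tau}\,\Big(\frac{ac_n}4\Big)^\gamma,\qquad\ell_j=\frac{\lambda_1^*\widehat w_j}{2\sqrt{K\tau}}.$$

By (7.19), $0<\ell_j\le\kappa/4$ on $\mathcal A$, and $\ell_j>3\kappa$ outside $\mathcal A$, for large $n$.

We now construct the solution of Step 3. For $h\in[1/2,1]^{\mathcal A}$, define

$$W(h)=\lambda_2\Big(\lambda_2I+\sum_{k\in\mathcal A}h_kx_kx_k^T\Big)^{-1},\qquad q_j(h)=\|S^{1/2}W(h)x_j\|_2.$$

By (7.6), every eigenvalue of $\sum_{k\in\mathcal A}x_kx_k^T$ is $(1+o(1))s/n$. The eigenvalues of $W(h)$ thus lie between $(1-o(1))\kappa$ and $(2+o(1))\kappa$. Hence $\kappa/2\le q_j(h)\le3\kappa$ for all $j$ and $h$.

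The continuous map $h\mapsto(1-\ell_j/q_j(h))_{j\in\mathcal A}$ therefore sends $[1/2,1]^{\mathcal A}$ into itself. By Brouwer's theorem it has a fixed point $h$. Put

$$R=W(h)Y,\qquad\beta_j=\frac{h_j}{\lambda_2}R^Tx_j\ \ (j\in\mathcal A),\qquad\beta_j=0\ \ (j\notin\mathcal A).$$

Then $XB=(W(h)^{-1}-I)R=Y-R$, and $\|R^Tx_j\|_2=\sqrt{K\tau}\,q_j(h)$.

For $j\in\mathcal A$, the row $\beta_j$ is nonzero. Moreover, $R^Tx_j-\lambda_2\beta_j=(1-h_j)R^Tx_j$ is a positive multiple of $\beta_j$, with norm $\sqrt{K\tau}\,\ell_j=\lambda_1^*\widehat w_j/2$. For $j\notin\mathcal A$, we have $q_j(h)<\ell_j$. Thus (2.3) holds. Since $\lambda_2>0$, this is the unique solution of Step 3, and its support is $\mathcal A$. ∎

### 7.6 Proof of Proposition 5.1

Let $\mathcal A_0=\{1,\dots,s-1\}$. Draw $(\theta_j)_{j\in\mathcal A_0}$ independently from a density supported in $[a,1]$ whose square root is Lipschitz on $\mathbb R$. Let $\mathbb P_0$ be the resulting law of $(X,Y)$ when no other variable is relevant. For $k\in\{s,s+1\}$, let $\mathbb P_k$ be the law when, in addition, $\theta_k=a$.

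Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal A_0\cup\{k\}}$ onto $\{v:\sum_jv_jx_jx_j^T=0\}$. Its trace is at least $s-n^2$, so exchangeability gives $\mathbb E(1-\Pi_{kk})\le n^2/s\to0$. When $\Pi_{kk}>0$, column $k$ of $\Pi$ yields

$$x_kx_k^T=\sum_{j\in\mathcal A_0}c_jx_jx_j^T,\qquad\|c\|_2^2=\frac{1-\Pi_{kk}}{\Pi_{kk}}.$$

Thus $\|c\|_2\to0$ in probability.

Given $X$, the law of $Y$ depends on $\theta$ only through $\sum_j\theta_jx_jx_j^T$. Adding variable $k$ is therefore equivalent to shifting $(\theta_j)_{j\in\mathcal A_0}$ by $ac$. The squared Hellinger distance between the product prior and this shift is at most $C\|c\|_2^2$. Hence the total variation distance between $\mathbb P_k$ and $\mathbb P_0$ tends to zero, whatever $K$ is.

It follows that the total variation distance between $\mathbb P_s$ and $\mathbb P_{s+1}$ also tends to zero. These laws have different relevant sets, so every estimator errs with probability at least $1/2-o(1)$ under one of them, and hence for some fixed $\theta$ in the support of the corresponding prior. ∎
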